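# The contact cost of first promotion on large regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Birth–death updating with averaged payoffs, weak selection opposes cooperation on every regular network with equal contact weights. Unequal weights can reverse this outcome, but the designs found on five- and six-site paths and cycles have contrasts, the ratio of strongest to weakest contact, of about fifty or more. We determine how this cost behaves at fixed degree as the population size $N$ grows, for mutants introduced uniformly or at birth. On connected regular networks of degree at least three, the least contrast that lets weak selection favor cooperation at some benefit–cost ratio tends to one, whatever the topology. On periodic cubic lattices of dimension at least two and side divisible by four, its excess over one has exact order $N^{-1/2}$. Stripes of any fixed contrast $1<H\le2$ then favor cooperation above a ratio of order $(H-1)^{-2}$, independent of the size of the large lattice. Rings are the exception. They require a contrast bounded away from one, and at bounded contrast their threshold grows at least linearly in $N$. The distinction comes from an exact balance between the turnover of traits at a site and its expected degree in a random spanning tree.

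## I. Introduction

A cooperator on a network helps the neighbors whose offspring can replace it. When all sites have equal total contact, this competition cancels the advantage of living among other cooperators. The cancellation is exact, but it assumes an exact equality of contacts. We ask how much inequality is needed to overturn it in a large population. At fixed degree, the answer separates rings from all other connected regular networks.

We use the donation game, in which a cooperator pays $c$ to confer a benefit $b$, with payoffs averaged over contacts. In Birth–death updating, a parent is selected from the whole population according to payoff, and its offspring replaces a neighbor. Weak selection opposes cooperation under this rule on unweighted regular graphs [3,4]. Allen, Lippner and Nowak extended the obstruction to isothermal weightings, in which every site has the same strength, or total contact weight [5]. They asked whether other weightings can escape it.

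Chowdhury showed that they can, using widely separated weights to protect a few sites [2]. He then introduced the first-promotion cap, the least contrast at which a given contact pattern can favor cooperation for some $b/c$ [1]. Under uniform introduction it is about $1406.7$ on the five-site path and $71.0$ on the five-cycle, and it is below $51$ on the six-cycle. Those two papers keep the population size fixed and are the closest antecedents of this work. A different route alters the update rule itself [6].

We show that this cost disappears with size. For each $d\ge3$, the cap of a connected $d$-regular graph is at most $1+O_d(N^{-1/30}(\log N)^{1/3})$. More generally, every large isothermal network with bounded degree, bounded contrast and minimum degree three lies close to a promoter. The excess of the cap over one has exact order $N^{-1/2}$ on the lattices described in the abstract. It has order $N^{-1}$, the smallest possible, on a cubic necklace. On rings it stays above a positive constant. The ring barrier is therefore not a consequence of one-dimensional geometry, since the necklace is also one-dimensional at large scales.

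The mechanism needs no protected site. The benefit response is a negative term of order $N$ plus a pairing between differences in strength and differences in trait turnover. Turnover is of order $N$ per site, so a small relative variation can dominate the negative term. It is driven by the expected degree of a site in a random spanning tree, which defines the resistance curvature of Devriendt and Lambiotte [8]. A spanning tree of a ring omits only one edge, so its degrees barely respond to the weights. At degree three and above, the weights can shape them.

Section II fixes the experiment, and Sec. III derives the exact identities. Section IV treats arbitrary networks, Sec. V finds the sharp periodic costs, and Sec. VI treats rings. The appendices complete the estimates. No step relies on computation.

## II. The invasion experiment and its contact cost

### A. Contacts, introduction and response

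Take a connected simple graph $G$ with $N$ sites, edge set $E$ and weights $w_{ij}=w_{ji}$, positive on edges and zero elsewhere. Put $s_i=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/s_i$. Site $i$ receives $bP_{ij}$ from each cooperating neighbor $j$ and pays $c$ if it cooperates. Its fecundity is one plus $\delta$ times this payoff. A parent $i$ is drawn in proportion to fecundity and replaces $j$ with probability $P_{ij}$. Define

$$
m_i=\frac1{s_i},\quad \gamma_{ij}=w_{ij}m_im_j,\quad \vartheta_i=\sum_jw_{ij}m_j,\quad Z=\sum_im_i,\quad \pi_i=\frac{m_i}Z .
$$

A neutral ancestral lineage has generator $Q$, with $Q_{ij}=\gamma_{ij}/m_i$ for $i\ne j$ and $Q_{ii}=-\vartheta_i$.

A single mutant appears at $i$ with probability $\sigma_i/N$. Uniform introduction has $\sigma_i=1$, and birth-associated introduction has $\sigma_i=\vartheta_i$. Every result below holds for either rule.

We take the following response formula from Ref. [1, Sec. II C], which builds on Ref. [7]. Let $D_{ij}$ be the expected number of steps during which $i$ and $j$ disagree in a neutral invasion. It obeys the triangle inequality and is the unique symmetric solution of

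$$
-(QD+DQ^\top)_{ij}=\sigma_i+\sigma_j\quad(i\ne j),\qquad D_{ii}=0. \tag{1}
$$

The fixation probabilities of a single cooperator and a single defector satisfy

$$
\partial_\delta(\rho_C-\rho_D)\big|_{\delta=0}=\frac{2(bJ-cK)}{NZ},\qquad
K=\sum_{e\in E}\gamma_eD_e,\qquad J=\frac12\sum_{i,k}m_iP_{ik}(QD)_{ik}. \tag{2}
$$

A weighting with $J>0$ is a *promoter*. Sufficiently weak selection favors cooperation on it when $b/c$ exceeds the threshold $R=K/J$.

### B. Caps and conventions

The contrast of a weighting is $\max_ew_e/\min_ew_e$. The first-promotion cap $H_0(G)$ is the infimum of the contrasts of promoters on $G$. The infimum of their thresholds at contrast at most $H$ is $R_{\min}(G,H)$. Empty infima are infinite. A common rescaling of the weights changes neither contrast nor threshold.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on an upper bound for the degrees and on positive upper and lower bounds for the weights. They never depend on $N$. In particular, $m_i,\gamma_e,\sigma_i\asymp1$. We write $\|f\|$ for the Euclidean norm and set

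$$
\|\nabla f\|^2=\sum_{\{i,k\}\in E}(f_i-f_k)^2,\qquad \|X\|_E^2=\sum_{\{i,k\}\in E}|X_{ik}|^2
$$

for site functions $f$ and antisymmetric matrices $X$. For a set $S$ of sites, $E(S)$ contains the edges inside $S$, and $\partial S$ contains those leaving it.

## III. Turnover and spanning-tree degree

Define

$$
Y_i=\sum_j\gamma_{ij}D_{ij},\qquad \nu_i=Y_i+m_i\sigma_i,\qquad A=QD+\sigma\mathbf 1^\top-\operatorname{diag}(\nu/m). \tag{3}
$$

The *turnover* $\nu_i$ is $Nm_i$ times the expected number of trait changes at $i$, counting the introduction. It is a weighted form of the remeeting time of Refs. [5,7]. The matrix $A$ has zero diagonal, and Eq. (1) says that it is antisymmetric.

Let $\Omega_{ij}$ be the effective resistance for the conductances $\gamma$. Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's theorem it contains $e$ with probability $\gamma_e\Omega_e$ [9]. We call

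$$
\kappa_i=2-\sum_j\gamma_{ij}\Omega_{ij}
$$

the *curvature*; it is twice the quantity defined in Ref. [8]. Negative curvature means an expected tree degree above two. The tree has $N-1$ edges, with at most $|S|$ of them inside $S$. Hence

$$
\sum_i\kappa_i=2,\qquad -\sum_{i\in S}\kappa_i\le|\partial S|. \tag{4}
$$

**Proposition 1 (Response and turnover balance).** *The following hold for every weighting.*

*(a) The benefit response is*

$$
J=-\frac12\sum_im_i\sigma_i+J_1,\qquad J_1=\frac12\sum_{\{i,k\}\in E}\gamma_{ik}(m_i+m_k)(s_k-s_i)A_{ik}. \tag{5}
$$

*(b) There is a symmetric bilinear form $\mathcal B$ with*

$$
\mathcal B(f,\nu)=2\sum_{\{i,k\}\in E}\gamma_{ik}(f_i-f_k)A_{ik},\qquad \mathcal B(f,f)\asymp\|\nabla f\|^2 .
$$

*Moreover, $\|A\|_E\lesssim\|\nabla\nu\|$.*

*(c) There is a nonnegative matrix $\Pi$ with $\sum_u\Pi_{ui}=1-\kappa_i/2$ and $\sum_i\Pi_{ui}=1-\pi_u$ such that*

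$$
\tfrac12\kappa_i\nu_i-m_i\sigma_i=\sum_u\Pi_{ui}(\nu_u-\nu_i). \tag{6}
$$

*Also $K\asymp\sum_i\nu_i\asymp N^2$.*

*(d) The pointwise product $\kappa\nu$ satisfies $\|\kappa\nu\|^2\lesssim(\|\nabla\nu\|+\sqrt N)\,\|\nu\|$.*

*Proof.* (a) Insert $(QD)_{ik}=A_{ik}-\sigma_i$ for $i\neq k$ into Eq. (2). Combine the two orientations of each edge, using $w_{ik}(m_i^2-m_k^2)=\gamma_{ik}(m_i+m_k)(s_k-s_i)$.

(b) Give matrices the inner product $\langle X,X'\rangle=\sum m_im_kX_{ik}X'_{ik}$, and put $\mathscr LX=-(QX+XQ^\top)$. This operator is self-adjoint, has norm $O(1)$ and preserves antisymmetry. For antisymmetric $X$,

$$
\langle X,\mathscr LX\rangle=2\sum_km_k\sum_{\{i,j\}\in E}\gamma_{ij}(X_{ik}-X_{jk})^2\gtrsim\|X\|_E^2, \tag{7}
$$

where the bound retains only the terms with $k\in\{i,j\}$. Zero energy forces constant columns and hence $X=0$, so $\mathscr L$ is invertible on antisymmetric matrices.

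Put $(\partial f)_{ik}=w_{ik}(f_i-f_k)$. Equation (3) gives $AQ^\top=QDQ^\top-\operatorname{diag}(\nu/m)Q^\top$, and antisymmetry gives $QA=-(AQ^\top)^\top$. Adding them yields

$$
\mathscr LA=\partial\nu. \tag{8}
$$

Define $\mathcal B(f,g)=\langle\partial f,\mathscr L^{-1}\partial g\rangle$. The formula for $\mathcal B(f,\nu)$ follows from Eq. (8), and $\mathcal B(f,f)\gtrsim\|\nabla f\|^2$ follows from $\|\mathscr L\|\lesssim1$. For $X=\mathscr L^{-1}\partial f$, Eq. (7) gives

$$
\|X\|_E^2\lesssim\mathcal B(f,f)\lesssim\|\nabla f\|\,\|X\|_E .
$$

This proves both remaining bounds.

(c) Equations (1) and (3) combine into

$$
QD+DQ^\top=2\operatorname{diag}(\nu/m)-\sigma\mathbf 1^\top-\mathbf 1\sigma^\top .
$$

Write $p_t(i,u)=(e^{tQ})_{iu}/m_u=\sum_\alpha e^{-\lambda_\alpha t}\phi_\alpha(i)\phi_\alpha(u)$, with $m$-orthonormal eigenfunctions $\phi_\alpha$. The vector $v_t(u)=m_u[p_t(i,u)-p_t(j,u)]$ has zero sum and tends to zero. Integrating the derivative of $v_t^\top Dv_t$, whose initial value is $-2D_{ij}$, gives

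$$
D_{ij}=\sum_u\nu_um_u\int_0^\infty[p_t(i,u)-p_t(j,u)]^2\,dt .
$$

Therefore $Y_i=\sum_u\nu_u\Pi_{ui}$, where

$$
\Pi_{ui}=m_u\sum_j\gamma_{ij}\int_0^\infty[p_t(i,u)-p_t(j,u)]^2\,dt. \tag{9}
$$

The eigenfunction expansion gives

$$
\sum_u\Pi_{ui}=\sum_j\gamma_{ij}\sum_{\lambda_\alpha>0}\frac{[\phi_\alpha(i)-\phi_\alpha(j)]^2}{2\lambda_\alpha}=1-\frac{\kappa_i}2,\qquad
\sum_i\Pi_{ui}=m_u\sum_{\lambda_\alpha>0}\phi_\alpha(u)^2=1-\pi_u .
$$

Equation (6) follows. Summing the formula for $Y_i$ gives $\sum\pi_u\nu_u=\sum m_i\sigma_i$, the analogue of the remeeting sum rule of Ref. [7]. Thus $\sum\nu_i\asymp N^2$. Equation (1) gives $D_{ij}\gtrsim1$ for $i\ne j$, so $Y_i\asymp\nu_i$ and $K=\frac12\sum Y_i\asymp N^2$.

(d) Expand the square and use the three identities for $\Pi$:

$$
\sum_{u,i}\Pi_{ui}(\nu_u-\nu_i)^2=2\sum_im_i\sigma_i\nu_i-\sum_i\pi_i\nu_i^2-\frac12\sum_i\kappa_i\nu_i^2 .
$$

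Integrating Eq. (4) over the sets $\{\nu^2>t\}$ gives

$$
-\sum_i\kappa_i\nu_i^2\le\sum_{\{i,k\}\in E}|\nu_i^2-\nu_k^2|\lesssim\|\nabla\nu\|\,\|\nu\| .
$$

The expanded sum is therefore $O((\|\nabla\nu\|+\sqrt N)\|\nu\|)$. Squaring Eq. (6), applying Cauchy–Schwarz and summing over $i$ proves (d). ∎

Equal strengths give $J_1=0$ and recover the isothermal obstruction. Promotion requires $J_1$ to exceed a term of order $N$. For nearly equal strengths, parts (a) and (b) show that $J_1$ benefits from placing low strength where turnover is high.

## IV. First promotion at degree three and above

### A. Creating curvature at fixed strength

Let $G$ have minimum degree at least three. Let $w^*$ have unit strengths and all edge weights at least $\omega>0$. Constants in this section depend only on $\omega$. For a small amplitude $a$, put

$$
\beta=a^3/\log N .
$$

Appendix B constructs, for large $N$, a weighting $w^0$ with unit strengths and $|w^0_e-w^*_e|\le2a\omega$ such that

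$$
\beta|S|\lesssim\sum_{i\in S}|\kappa_i|+|\partial S|\qquad\text{for every set }S. \tag{10}
$$

Thus every region with a small boundary carries curvature. We need this in all regions because we do not know in advance where turnover concentrates.

Put $\epsilon=\epsilon_0\beta$, with a sufficiently small constant $\epsilon_0\le\omega$, and consider the box $w^0_e-\epsilon\le w_e\le w^0_e$. By Eq. (A1), each curvature changes by $O(\epsilon)$ on this box. Equation (10) therefore holds throughout it, with a larger constant. Integration over the sets $\{\nu^2>t\}$ gives

$$
\beta\|\nu\|^2\lesssim(\|\kappa\nu\|+\|\nabla\nu\|)\,\|\nu\| .
$$

Divide by $\|\nu\|$, square, and use Proposition 1(d) and $\|\nabla\nu\|\lesssim\|\nu\|$. The result is $\beta^2\|\nu\|\lesssim\|\nabla\nu\|+\sqrt N$. Proposition 1(c) gives $\|\nu\|\gtrsim N^{3/2}$. For $\beta\ge N^{-1/10}$ and large $N$, every weighting in the box consequently satisfies

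$$
\|\nabla\nu\|\gtrsim\beta^2\|\nu\|\gtrsim N^{13/10}. \tag{11}
$$

### B. Matching strength to turnover

We now lower each strength according to the turnover at that site. This changes the turnover, so the adjustment must be self-consistent. The map

$$
w_e\longmapsto w^0_e-\theta(w)\,\gamma_e(w)D_e(w),\qquad \theta(w)=\frac{\epsilon}{\max_{e}\gamma_e(w)D_e(w)},
$$

is continuous and sends the box into itself. Brouwer's theorem gives a fixed point. At that point

$$
s_i=1-\theta Y_i,\qquad \theta\ge\epsilon/\|\nu\|. \tag{12}
$$

**Proposition 2 (Vanishing first-promotion cost).** *For each $\omega>0$ there are $a_0,C,N_0>0$ with the following property. Let $G$ be connected, with $N\ge N_0$ and minimum degree at least three. Let $w^*$ have unit strengths and edge weights at least $\omega$. If*

$$
CN^{-1/30}(\log N)^{1/3}\le a\le a_0,
$$

*then for each introduction rule there is a promoter with*

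$$
|w_e-w_e^*|\le3a\omega,\qquad R\lesssim a^{-15}N^{1/2}(\log N)^5 .
$$

*In particular, for fixed $d\ge3$, every sufficiently large connected $d$-regular graph has*

$$
H_0(G)-1\lesssim N^{-1/30}(\log N)^{1/3}.
$$

*Proof.* Take the fixed point above and insert Eq. (12) into Eq. (5). We have $m_i=1+O(\epsilon)$ and $\|\nabla(Y-\nu)\|\lesssim\sqrt N$. Proposition 1(b) then gives

$$
J_1=\frac\theta2\Big[\mathcal B(\nu,\nu)+O\big(\epsilon\|\nabla\nu\|^2+\sqrt N\,\|\nabla\nu\|\big)\Big].
$$

The first term dominates, by Eq. (11) and the smallness of $\epsilon$. Therefore

$$
J_1\gtrsim\theta\|\nabla\nu\|^2\gtrsim\beta^5\|\nu\|\gtrsim\beta^5N^{3/2}\ge C^{15}N .
$$

For large $C$, Eq. (5) gives $J\ge J_1/2$. The threshold bound follows from $K\asymp N^2$. For a regular graph take $w_e^*=\omega=1/d$, so that the promoter has contrast $1+O(a)$. ∎

## V. Sharp costs on periodic supports

### A. Networks with two classes of sites

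Symmetry can replace the fixed-point construction. Suppose the automorphisms of the weighted graph have two orbits $V_+$ and $V_-$, with $s_+<s_-$ and $\kappa_+<0$. The sites of lower strength then have expected tree degree above two. At $i\in V_+$, Eq. (6) reads

$$
(\nu_+-\nu_-)\sum_{u\in V_-}\Pi_{ui}=m_+\sigma_++\tfrac12|\kappa_+|\nu_+ .
$$

Hence $\nu_+>\nu_-$. This implies $\nu_+\gtrsim N$ and then $\nu_+-\nu_-\gtrsim|\kappa_+|N$. Every site has a neighbor in the other class, so the indicator $\mathbf 1_+$ of $V_+$ has $\mathcal B(\mathbf 1_+,\mathbf 1_+)\asymp N$. Proposition 1 gives

$$
J_1=\tfrac14(m_++m_-)(s_--s_+)(\nu_+-\nu_-)\,\mathcal B(\mathbf 1_+,\mathbf 1_+)\gtrsim(s_--s_+)\,|\kappa_+|\,N^2. \tag{13}
$$

If the graph already supplies the curvature, this gain is linear in $H-1$. If the weights must supply both factors, it is quadratic.

### B. Necklaces and striped lattices

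A diamond is the complete graph on four sites with one edge removed. Join $N/4$ diamonds in a ring by edges between their degree-two tips. This *necklace* is cubic, and we promote cooperation on it by strengthening the central edge of each diamond.

On the nearest-neighbor lattice $\mathbb Z_L^n$ with $4\mid L$, let $V_+$ contain the sites whose first coordinate is $0$ or $1$ modulo four. The *striped weighting* assigns weight $1$ inside $V_+$, weight $H$ inside its complement $V_-$, and weight $\sqrt H$ between them.

**Proposition 3 (Sharp orders).** *For either introduction rule, the following hold.*

*(a) At fixed degree, every connected regular graph has $H_0-1\gtrsim N^{-1}$. Large necklaces have $H_0-1\asymp N^{-1}$.*

*(b) Fix $n\ge2$. For large $L$ divisible by four, with $N=L^n$,*

$$
H_0(\mathbb Z_L^n)-1\asymp N^{-1/2}.
$$

*There is a constant $C$, depending on $n$, such that the striped weighting is a promoter with $R\lesssim(H-1)^{-2}$ whenever $CN^{-1/2}\le H-1\le1$. For $n\ge3$, $R_{\min}(\mathbb Z_L^n,H)\asymp(H-1)^{-2}$ throughout this range.*

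*Proof.* (a) The triangle inequality for $D$ gives $|A_{ik}|\le\nu_i/m_i$. On a regular graph with weights in $[1,H]$, where $H\le2$, Eq. (5) therefore gives

$$
|J_1|\lesssim(H-1)N^2. \tag{14}
$$

Promotion requires $J_1\gtrsim N$, which proves the lower bound.

In an isolated diamond with unit conductances, the central edge has effective resistance $1/2$ and each other edge has $5/8$. Closing the necklace cannot increase these values. At equal weights, the inner sites $V_-$ thus have $\kappa_-\ge1/4$, and Eq. (4) gives $\kappa_+\le4/N-1/4$ for the tips. Now give the central edges weight $H$ and all others weight one. Then $s_--s_+=H-1$, and Eq. (A1) keeps $\kappa_+\le-1/8$ for large $N$ and $H$ near one. Equation (13) gives $J_1\gtrsim(H-1)N^2$, which proves the upper bound.

(b) Translations and the reflection $x_1\mapsto1-x_1$ make each stripe class an orbit. Appendix C 1 gives $s_--s_+=(2n-1)(H-1)$ and $2/N-\kappa_+\gtrsim H-1$. In the stated range, Eq. (13) yields $J_1\gtrsim(H-1)^2N^2\ge C^2N$. Large $C$ makes $J\ge J_1/2$, proving both upper bounds.

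Conversely, Appendix C 2 shows that every weighting of contrast $1+z$, with $z$ below a fixed constant, has

$$
|J_1|\lesssim z^2N^2\big(1+z\,\Omega_{\max}^{1/2}\big). \tag{15}
$$

Here $\Omega_{\max}$ is the largest effective resistance of the equally weighted lattice. It is $O(\log N)$ for $n=2$ and $O(1)$ for $n\ge3$ [10]. Promotion therefore requires $z\gtrsim N^{-1/2}$. For $n\ge3$, Eq. (15) also gives $R\gtrsim z^{-2}$, and Eq. (14) covers the remaining $z\le1$. ∎

## VI. The barrier on rings

On a ring of bounded contrast, $0<\kappa_i\lesssim1/N$. The source of the gain in Eq. (13) is absent. Excluding promotion requires more than this observation, because weights that vary on many length scales could have a cumulative effect. Appendix D controls all scales together and proves

$$
\|A\|_E^2\lesssim N. \tag{16}
$$

**Proposition 4 (Ring barrier).** *There is an absolute constant $H_*>1$ such that no ring, of any size, has a promoter of contrast at most $H_*$ under either introduction rule. For each fixed $H$, every ring promoter of contrast at most $H$ has $R\gtrsim N$, with a constant depending only on $H$.*

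*Proof.* Scale the smallest weight to one. At contrast $1+z\le H$, Eqs. (5) and (16) give $|J_1|\lesssim zN$. Hence $J\lesssim N$, while $K\asymp N^2$. This proves the second claim. For the first, use the constants for $H=2$. The negative term in Eq. (5) is then at most $-N/8$, and it dominates when $z$ is below an absolute constant. ∎

## VII. Discussion

The Birth–death obstruction holds on every equally weighted regular network, but its tolerance to unequal weights depends on the degree. Rings retain a fixed margin. At each fixed degree above two, the margin vanishes with population size. On a large square lattice with side divisible by four, stripes whose weights differ by one percent already give a threshold bounded independently of size. Low contrast is paid for by a high threshold, so this mechanism complements the protected domains of Refs. [1,2], which use high contrast to bring the threshold near one.

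The results concern the first-order response at each finite $N$. They give no range of selection strengths uniform in $N$. The weights are designed, and we have not shown that random weights promote. The degree is fixed, so dense networks are not covered.

Several quantitative questions remain. The exponent $1/30$ reflects losses in the proof, and the best exponent valid for all regular graphs of degree at least three lies between $1/30$ and $1/2$. We obtain size-independent thresholds only for the periodic designs. In two dimensions, Eq. (15) leaves a factor of at most $\sqrt{\log N}$ in the optimal threshold. The ring constant $H_*$ is not explicit.

## Appendix A: Transfer-current estimates

Orient the edges. Let $T$ be the orthogonal projection of $\mathbb R^E$ onto the vectors $(\sqrt{\gamma_e}\,\nabla_ef)_e$. This is the symmetric transfer-current matrix [9]. When a unit current is driven between the ends of $e$, the current through $e'$ is $\sqrt{\gamma_{e'}/\gamma_e}\,T_{e'e}$. Also

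$$
T_{ee}=\gamma_e\Omega_e=\sum_{e'}T_{ee'}^2\le1 .
$$

Replace $\gamma_e$ by $\gamma_e(1+g_e)$, where $\|g\|_\infty\le1/2$ and $g$ is supported on $F\subset E$. Then

$$
|\Delta T_{ee}|\le3\|g\|_\infty\sum_{e'\in F}\big(\mathbf 1_{e=e'}+T_{ee'}^2\big)\le6\|g\|_\infty. \tag{A1}
$$

To first order in $g$,

$$
\Delta T_{ee}=\sum_{e'}T_{ee'}^2(g_e-g_{e'}). \tag{A2}
$$

Finally, every set $S$ satisfies

$$
\sum_{e'\in E(S)}\ \sum_{e\notin E(S)}T_{ee'}^2\le|\partial S|. \tag{A3}
$$

*Proof.* Regard $g$ as a diagonal matrix. The new projection is

$$
(I+g)^{1/2}\,T(I+TgT)^{-1}T\,(I+g)^{1/2}.
$$

Its middle factor is $T-TMT$, where $M=g-gTg+gTgTg-\cdots$. The matrix $M$ is supported on $F\times F$ and has norm at most $2\|g\|_\infty$. This proves Eqs. (A1) and (A2).

For Eq. (A3), assume $S$ is a nonempty proper subset. The potential of a current driven across $e\notin E(S)$ is harmonic at every site of $S$ not incident to $\partial S$. Its restriction to $S$ is thus determined by at most $|\partial S|$ values. The block of $T$ in Eq. (A3) has rank at most $|\partial S|$ and operator norm at most one, which bounds the sum of its squared entries. ∎

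## Appendix B: Isothermal weightings with curvature in every region

This appendix proves Eq. (10). All weightings here have unit strengths, so $\gamma=w$. The amplitude $a$ is sufficiently small and $N$ sufficiently large in terms of $\omega$.

### 1. Short perturbations that preserve strength

A *circuit* is an even cycle, two odd cycles sharing exactly one vertex, or two disjoint odd cycles joined by a path. These are the minimal dependencies of the unsigned incidence matrix [11]. Each carries an edge vector $h$ with $\sum_jh_{ij}=0$ at every site. To construct it, alternate $\pm1$ around the cycles, starting from the junction on an odd cycle, and alternate $\pm2$ along the connecting path.

Every site $v$ of a circuit has a circuit neighbor $i$ whose remaining nonzero entries $h_{ij}$, $j\ne v$, exist and share one sign. Any neighbor of circuit degree two will do. If there is none, then $v$ is the middle of a connecting path of length two, and either junction will do.

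A graph on at most $N$ vertices with more than $5/4$ edges per vertex contains a circuit with at most $\ell=O(\log N)$ edges.

*Proof.* We use a Moore-bound count of nonbacktracking walks. Take a subgraph with the fewest vertices among those exceeding this density. It is connected and has minimum degree at least two. It has no path of four degree-two vertices, since deleting them removes at most five edges. Every nonbacktracking walk therefore has at least two continuations by four steps. If $2^r>2N$, three distinct such walks of length $4r+1$ share both endpoints.

In a connected graph with at most one cycle, at most two nonbacktracking walks of a given length join two given vertices. The union of our three walks thus contains two distinct cycles. If it has no even cycle, these are odd and share at most one vertex, because three internally disjoint paths between two vertices always contain an even cycle. In either case the union contains a circuit. ∎

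Choose a maximal edge-disjoint family of circuits in $G$ with at most $\ell$ edges each. A set $S$ contains at least $(3|S|-|\partial S|)/2$ edges, of which at most $5|S|/4$ are uncovered. At most $|\partial S|$ circuits cross its boundary. Hence

$$
\#\{\text{circuits inside }S\}\ge\frac{|S|}{4\ell}-2|\partial S|. \tag{B1}
$$

### 2. A local alternative

Let $G_v$ be the inverse of the conductance Laplacian with the row and column of $v$ removed. There is $\rho>0$ such that, for all weights in $[\omega/2,1]$ and every site $v$,

$$
\kappa_v\le-\rho\qquad\text{or}\qquad G_v(i,x)\ge\rho\ \text{ for all neighbors }i,x\text{ of }v. \tag{B2}
$$

*Proof.* The restriction of $G_v$ to the neighbors of $v$ is $(W+\Lambda)^{-1}$. Here $W=\operatorname{diag}(\gamma_{vj})$, and $\Lambda$ is the Schur complement of the Laplacian of $G-v$ onto those neighbors. It is a weighted Laplacian with bounded entries and bounded size, so the pairs $(W,\Lambda)$ lie in a compact set of such pairs. Moreover,

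$$
2-\kappa_v=\operatorname{tr}\,W(W+\Lambda)^{-1}.
$$

If the graph of $\Lambda$ is connected, every entry of $(W+\Lambda)^{-1}$ is positive. Otherwise $W(W+\Lambda)^{-1}$ has the eigenvalue one at least twice. Its eigenvalues are all positive and number at least three, so the trace exceeds two. The larger of $-\kappa_v$ and the least entry of $(W+\Lambda)^{-1}$ is thus continuous and positive on the compact set. ∎

### 3. The extremal weighting

Consider the weightings $w^*+\omega\sum_{\mathcal C}t_{\mathcal C}h^{\mathcal C}$ with $|t_{\mathcal C}|\le a$, where $\mathcal C$ ranges over the chosen circuits. Let $w^0$ maximize $\|\kappa\|^2$ among them. For $e=\{i,j\}$, put $\bar\kappa_e=|\kappa_i|+|\kappa_j|$. At $w^0$, every chosen circuit satisfies

$$
a^3\lesssim\sum_{e'\in\mathcal C}\sum_e\bar\kappa_e\big(\mathbf 1_{e=e'}+T_{ee'}^2\big). \tag{B3}
$$

*Proof.* Since $N>\ell$, some site $v$ of $\mathcal C$ has a neighbor $x$ outside $\mathcal C$. If $|\kappa_v|\ge\rho/2$, the claim is immediate. Otherwise vary $t=t_{\mathcal C}$ over $[-a,a]$ with the other amplitudes fixed. By Eq. (A1), $\kappa_v>-\rho$ throughout, so the second alternative in Eq. (B2) holds throughout.

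Let $\dot L$ be the derivative of the Laplacian grounded at $v$, and let $u=G_v(\cdot,x)\ge0$. Since $\Omega_{vx}=G_v(x,x)$,

$$
\partial_t^2\Omega_{vx}=2(\dot Lu)^\top G_v(\dot Lu)\gtrsim\|\dot Lu\|^2 .
$$

Choose the circuit neighbor $i$ of $v$ described in Appendix B 1. The diagonal of $\dot L$ vanishes, so

$$
(\dot Lu)_i=-\omega\sum_{j\ne v}h_{ij}u_j,
$$

and the terms share one sign. Superharmonicity of $u$ away from $v$ gives $u_j\ge\gamma_{ji}u_i\gtrsim\rho$ for each neighbor $j\ne v$ of $i$. Thus $\partial_t^2\Omega_{vx}\gtrsim1$.

The same second-derivative formula shows that every effective resistance is convex in $t$, a standard fact [12]. The conductances at $x$ do not depend on $t$, so $-\partial_t^2\kappa_x\gtrsim1$. Some admissible value of $t$ therefore changes $\kappa_x$ by at least a constant times $a^2$. For that change, maximality gives

$$
a^4\lesssim\|\Delta\kappa\|^2\le2\sum_j|\kappa_j|\,|\Delta\kappa_j|\le2\sum_e\bar\kappa_e|\Delta T_{ee}| .
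$$

Equation (A1), with $F=\mathcal C$ and $\|g\|_\infty\lesssim a$, proves Eq. (B3). ∎

Sum Eq. (B3) over the circuits inside $S$. They are edge-disjoint, so the terms with $e\in E(S)$ total $O(\sum_{i\in S}|\kappa_i|)$. The curvature is bounded, so the other terms total $O(|\partial S|)$ by Eq. (A3). Equation (B1) now gives Eq. (10).

## Appendix C: Lattice estimates

### 1. Curvature of the stripes

Put $\lambda=\sqrt H$. Each site has exactly one neighbor in the other class, so

$$
s_+=2n-1+\lambda,\qquad s_-=\lambda[(2n-1)\lambda+1].
$$

Let $\chi_e$ count the ends of $e$ in $V_+$. The conductances are proportional to $e^{\tau\chi_e}$, where

$$
e^\tau=\frac{(2n-1)\lambda+1}{2n-1+\lambda}.
$$

For $n\ge2$ and $1<H\le2$, we have $\tau\asymp H-1$. Treat $\tau$ as a parameter. Since $\sum_e\chi_eT_{ee}=N(2-\kappa_+)/2$, Eq. (A2) gives

$$
-N\,\partial_\tau\kappa_+=\sum_{e,e'}T_{ee'}^2(\chi_e-\chi_{e'})^2 .
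$$

Each of the $N/2$ edges $e$ between the classes lies on a four-cycle, so $1-T_{ee}\gtrsim1$. This part of the unit current leaves an end of $e$ through its other edges, all of which have $\chi_{e'}\ne\chi_e$. The right side is therefore $\gtrsim N$. Integrating from $\tau=0$, where $\kappa_+=2/N$, gives $2/N-\kappa_+\gtrsim H-1$.

### 2. The response of arbitrary weights

We prove Eq. (15). Write $w_e=(1+zh_e)/(2n)$ with $0\le h_e\le1$, and allow complex $z$ in a small fixed disk. On that disk all products $m_k\gamma_e$ have real part $\gtrsim1$. Put

$$
\mathcal E_k=\sum_{\{i,j\}\in E}|D_{ik}-D_{jk}|^2,\qquad \mathcal E=\sum_k\mathcal E_k .
$$

Multiply Eq. (1) by $m_im_j\overline{D_{ij}}$, sum by parts as in Eq. (7), and take real parts. This gives $\mathcal E\lesssim\sum_{i,k}|D_{ik}|$. With zero source, the same calculation proves uniqueness, so $D$ is analytic on the disk.

Since $D_{kk}=0$, the variational characterization of resistance gives $|D_{ik}|^2\lesssim\Omega_{\max}\mathcal E_k$. Hence $\mathcal E\lesssim N^{3/2}(\Omega_{\max}\mathcal E)^{1/2}$, or $\mathcal E\lesssim N^3\Omega_{\max}$. Equation (3) gives $\|A\|_E^2\lesssim N+\mathcal E$. Throughout the disk, therefore,

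$$
|J_1(z)|\lesssim N^2\Omega_{\max}^{1/2}.
$$

At $z=0$, symmetry and Proposition 1 give $s=1$, $\nu=N$, $\kappa=2/N$ and $A=0$. Let dots denote derivatives there. Equation (8) gives $\mathscr L\dot A=\partial\dot\nu$. By Eq. (5) and Cauchy's estimate, on a smaller disk

$$
J_1(z)=-\tfrac12z^2\,\mathcal B(\dot s,\dot\nu)+O\big(|z|^3N^2\Omega_{\max}^{1/2}\big).
$$

At $z=0$, both $\Pi$ and the matrix of $\mathcal B$ are symmetric and translation invariant. Differentiating Eq. (6) gives

$$
(I-\Pi)\dot\nu=\partial_z(m\sigma)|_0-\tfrac N2\dot\kappa ,
$$

whose entries are $O(N)$ by Eq. (A1). For neighboring $u$ and $i$, we have $p_t(u,u)-p_t(i,u)\ge2e^{-t}-1$, so Eq. (9) gives $\Pi_{ui}\gtrsim1$. Since $\Pi$ is substochastic,

$$
f^\top(I-\Pi)f\gtrsim\|\nabla f\|^2\gtrsim\mathcal B(f,f).
$$

The two matrices are diagonal in the same Fourier basis. It follows that

$$
|\mathcal B(\dot s,\dot\nu)|\lesssim\|\dot s\|\,\|(I-\Pi)\dot\nu\|\lesssim N^2,
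$$

which proves Eq. (15).

## Appendix D: Conjugate functions on a ring

We prove Eq. (16). The argument is a discrete, variable-coefficient version of the square-function proof that harmonic conjugation is bounded on $L^2$ [13]. Bounded $N$ is covered by $|A_{ik}|\le\nu_i/m_i\lesssim N^2$, so we take $N$ large.

### 1. A bounded conjugate of $A$

Label the sites cyclically and write $\gamma_i=\gamma_{i,i+1}$. The ordered pairs $(i,k)$ with $i\ne k$ form a cylinder, whose bonds change one coordinate by one step. Let $\operatorname{dist}(i,k)$ be cyclic distance. The $2N$ pairs at distance one form the boundary. On this cylinder define the symmetric function

$$
U_{ik}=\gamma_i\gamma_k\big(D_{i+1,k+1}-D_{i+1,k}-D_{i,k+1}+D_{ik}\big).
$$

Direct substitution in Eq. (3) gives

$$
m_i\gamma_k(A_{i,k+1}-A_{ik})=U_{ik}-U_{i-1,k}\qquad(k\ne i-1,i), \tag{D1}
$$

$$
A_{i,i+1}+A_{i,i-1}=2\sigma_i-\frac{\vartheta_i}{\gamma_{i-1}\gamma_i}\,U_{i-1,i}. \tag{D2}
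$$

We use two Laplacians on the cylinder, each of the form $\mathcal LF(p)=\sum_{q\sim p}c_{pq}(F_p-F_q)$. For $\mathcal L$, the bond from $(i,k)$ to $(i,k+1)$ has conductance $m_i\gamma_k$. For $\mathcal L'$, the bond from $(i-1,k)$ to $(i,k)$ has conductance $1/(m_i\gamma_k)$. Transposed bonds have equal conductances.

Equation (D1), with the symmetry of $U$ and antisymmetry of $A$, gives $\mathcal LA=\mathcal L'U=0$ in the interior. It also shows that $\mathcal L'U(i-1,i)$ equals the left side of Eq. (D2). The extrema of $U$ are attained on the boundary, where Eq. (D2) bounds them. Thus $0\le U\lesssim1$. By Eq. (D1), both $\mathcal LA$ and $\mathcal L'U$ are $O(1)$ on the boundary.

### 2. Weighted energy and boundary values

For either Laplacian, summation by parts gives

$$
\sum_p\Phi_p\sum_{q\sim p}c_{pq}(F_p-F_q)^2=\sum_p\big(2\Phi F\,\mathcal LF-F^2\,\mathcal L\Phi\big)(p). \tag{D3}
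$$

First use $\mathcal L'$, with $F=U$ and $\Phi=x(Z-x)/Z$, where $x=m_{i+1}+\cdots+m_k$. The function $x$ is $\mathcal L'$-harmonic in the interior. Hence $\mathcal L'\Phi$ is $O(1/N)$ there and $O(1)$ on the boundary. Also $\Phi\asymp\operatorname{dist}$. The right side of Eq. (D3) is $O(N)$, and Eq. (D1) transfers this bound to $A$:

$$
\mathcal W:=\sum_p\operatorname{dist}(p)\sum_{q\sim p}(A_p-A_q)^2\lesssim N. \tag{D4}
$$

Next we show that

$$
\sum_pA_p^2\lesssim N\mathcal W\lesssim N^2. \tag{D5}
$$

The band $\operatorname{dist}\ge N/4$ is a cylindrical grid with both sides of order $N$. Antisymmetry makes $A$ sum to zero on it. The Poincaré inequality for this grid has constant $O(N^2)$, so $\sum_{\rm band}A^2\lesssim N\mathcal W$.

Choose an integer $r\in[N/4,N/2]$ with $\sum_iA_{i,i+r}^2\lesssim\mathcal W$. For $1\le j<r$, Cauchy–Schwarz gives

$$
A_{i,i+j}^2\le2A_{i,i+r}^2+2\Big(\sum_{l=j}^{r-1}\frac1l\Big)\sum_{l=1}^{r-1}l\,(A_{i,i+l+1}-A_{i,i+l})^2 .
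$$

The harmonic sums total less than $r$ when summed over $j$. Summing over $i$ and $j$, and using antisymmetry for the transposed pairs, proves Eq. (D5).

Finally use $\mathcal L$ in Eq. (D3), with $F=A$ and $\Phi=y(y_0-y)/y_0$, where

$$
y=\gamma_i^{-1}+\cdots+\gamma_{k-1}^{-1},\qquad y_0=\sum_j\gamma_j^{-1}.
$$

Again $\Phi\asymp\operatorname{dist}$. The function $y$ is $\mathcal L$-harmonic in the interior, so $\mathcal L\Phi=O(1/N)$ there. At a boundary pair,

$$
\mathcal L\Phi(i,k)=-(m_i+m_k)+O(1/N).
$$

Equation (D3) therefore gives

$$
\|A\|_E^2\lesssim\mathcal W+\sqrt N\,\|A\|_E+\frac1N\sum_pA_p^2 .
$$

By Eqs. (D4) and (D5), the right side is $O(N+\sqrt N\|A\|_E)$. This proves Eq. (16).
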